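# On Functions of Given Smoothness, Representable as a Maximum of a Smoother Family, and the Exact Number of Parameters

Claude

*Autonomous unpublished manuscript*

Representations $f(x)=\max_{t\in T}h(x,t)$ are investigated, where $T$ is a compact $m$-dimensional manifold and $h$ is smooth jointly in $x$ and $t$. We prove that, for integers $2\le j<k$, every $C^j$ function of $n$ variables has such a representation with $h\in C^k$ if and only if
$$m>n\,(k+1-2\lfloor j/2\rfloor).$$
Thus the derivatives of $f$ save parameters only in pairs. The same formula holds for Hölder classes, with real exponents $2\le r<s$ in place of $j$ and $k$. When the inequality fails, there is a convex function of the given class which no such family can touch from below on a set of positive measure.

The proof rests on a theorem of Sard type for contacts of higher order. As applications, we find the exact number of parameters for functions built from the distance to certain Cantor sets, and the least dimension in which every compact body of smoothness $r$ is the shadow of a body of smoothness $s$.

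## Introduction

Shapiro and Yomdin [12] showed that the local suprema of $C^2$-bounded families are exactly the *subconvex* functions, those which are locally a convex function minus a $C^2$ function. Rockafellar [11] obtained the same class and showed that it does not shrink when more derivatives in $x$ are required. Versions for other moduli of smoothness are given in [4] and [5]. In these theorems the index set carries no smooth structure.

In parametric optimization the index usually runs over a finite-dimensional manifold, and the family is smooth in all variables. Then additional smoothness does matter. Yomdin [15] showed that the resulting classes depend on the ratio of the smoothness to the number of parameters, and gave subconvex functions which are not maxima of too smooth families. Related questions on marginal functions and shadows are treated in [1] and [8].

Our purpose is to give the representation theorem of [12] an exact quantitative form, for every smoothness $r\ge2$ of the function and every smoothness $s>r$ of the family. The least number of parameters which serves all functions of smoothness $r$ is
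$$\lfloor n(s-q)\rfloor+1,\qquad q=2\lfloor r/2\rfloor-1 .$$
This is a step function of $r$, which drops by $2n$ at $r=4,6,8,\dots$. On the first step, $2\le r<4$, the same number serves all subconvex functions. We know of no earlier determination of the dependence on $r$.

Section I contains the construction. It combines Whitney's extension theorem with a coding by Cantor sets, an idea which goes back to the examples of Whitney [14] and Kaufman [7].

Section II contains the lower bound. The difficulty is that $f-h$ has only the smoothness of $f$, and may vanish to different orders in different directions. We encode these degeneracies by equations on jets, using the hypersurfaces of maximal contact known from resolution of singularities (see [3]). We then prove a Sard theorem for such equations. Its proof adapts the decomposition of Morse [10], in a form with parameters close to that of Moreira [9], and the density argument of Bates [2].

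Section III treats distance functions and shadows.

## I.

Throughout, $D\subseteq R^n$ is open and nonempty, $\pi(x,t)=x$, and $C$ denotes constants. For $s>0$ write $s=k+\alpha$, with $k$ an integer and $0<\alpha\le1$. Let $\Lambda^s$ be the class of $C^k$ mappings whose derivatives of order $k$ are locally $\alpha$-Hölder. So $\Lambda^s\subset C^j\subset\Lambda^j$ for integers $1\le j<s$. For $s>1$ the class $\Lambda^s$ is stable under composition, and the implicit function theorem holds in it.

**Definition 1.1.** A function $f:D\to R$ is *subconvex* if every point of $D$ has a neighborhood on which $f+M|x|^2$ is convex for some constant $M$.

This is equivalent to the definition in the Introduction. All functions of class $\Lambda^r$, $r\ge2$, are subconvex.

**Theorem 1.1** (Shapiro and Yomdin, [12, Corollary 1.3]). *The subconvex functions are precisely those which, near each point, are suprema of $C^2$-bounded families of $C^2$ functions.*

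**Definition 1.2.** Let $T$ be a compact $C^\infty$ manifold of dimension $m\ge1$, possibly with boundary or corners. We call $f$ *$s$-representable over $T$* if there is $h\in\Lambda^s(D\times T)$ with
$$f(x)=\max_{t\in T}h(x,t),\qquad x\in D. \tag{1.1}$$
An *$(s,m)$-minorant* of $f$ is a function $h\in\Lambda^s(W)$, with $W\subseteq D\times R^m$ open, such that $h(x,t)\le f(x)$ on $W$. Its *contact set* is $\pi\{(x,t): h(x,t)=f(x)\}$.

The manifold $T$ is covered by the images of finitely many $C^\infty$ mappings $R^m\to T$. Hence (1.1) implies that $D$ is covered by the contact sets of finitely many $(s,m)$-minorants.

**Theorem 1.2.** *Let $2\le r<s$ be real numbers, let $q=2\lfloor r/2\rfloor-1$, and let $T$ be as above. Then (a), (b) and (c) are equivalent:*

*(a) $m>n(s-q)$.*

*(b) Every $f\in\Lambda^r(D)$ is $s$-representable over $T$.*

*(c) Every convex $f\in\Lambda^r(R^n)$ has an $(s,m)$-minorant whose contact set has positive Lebesgue measure.*

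*If $r<4$, they are also equivalent to:*

*(d) A function on $D$ is $s$-representable over $T$ if and only if it is subconvex.*

We first prepare the construction.

**Definition 1.3.** Let $\sigma>1$. A nonempty compact set $K\subset R^n$ is an *$(m,\sigma)$-set* if there are a compact set $\Sigma\subset R^m$ and a surjection $a:\Sigma\to K$ with
$$|a(t)-a(t')|\le C|t-t'|^\sigma. \tag{1.2}$$

Lipschitz images of $(m,\sigma)$-sets are $(m,\sigma)$-sets. So are finite unions, since the sets $\Sigma$ can be translated apart.

For $0<\kappa\le1/2$ put
$$E_\kappa=\Big\{(1-\kappa)\sum_{i\ge0}\varepsilon_i\kappa^i:\ \varepsilon_i\in\{0,1\}\Big\},\qquad d_\kappa=\frac{n\log2}{\log(1/\kappa)}.$$
In particular $E_{1/2}=[0,1]$ and $d_{1/2}=n$.

**Lemma 1.1.** *If $m>d_\kappa\sigma$, then $E_\kappa^n$ is an $(m,\sigma)$-set.*

**Proof.** The set $E_\kappa^n$ is the union of $2^{nm}$ copies of itself, scaled by $\kappa^m$. Put $\eta=\kappa^{m/\sigma}$. The hypothesis says that $2^n\eta<1$, so $[0,1]$ contains $2^n$ disjoint closed intervals of length $\eta$. Their products are $2^{nm}$ disjoint cubes in $[0,1]^m$. Iterating this pattern gives a Cantor set $\Sigma$.

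Points of both sets are given by sequences in an alphabet of $2^{nm}$ symbols, uniquely in the case of $\Sigma$. Let $a(t)$ be the point with the same sequence as $t$. If the longest common initial segment of the sequences of $t$ and $t'$ has length $i$, then $|t-t'|\ge\eta^i/C$ and $|a(t)-a(t')|\le\sqrt n\,\eta^{\sigma i}$. □

**Lemma 1.2.** *Let $s=k+\alpha>2$, let $f$ be a function on $B\subseteq R^n$, and let $Z\subset B\times R^m$ be compact and nonempty. Suppose that to each $z=(x,t)\in Z$ corresponds a polynomial $P_z$ on $R^n$ of degree at most $k$, with uniformly bounded coefficients, such that $P_z\le f$ on $B$, $P_z(x)=f(x)$, and*
$$|\partial^\beta(P_z-P_{z'})(x)|\le C|z-z'|^{s-|\beta|},\qquad z'\in Z,\ |\beta|\le k. \tag{1.3}$$
*Then there is $h\in\Lambda^s(R^n\times R^m)$ with $h=f$ on $Z$ and $h<f$ on $(B\times R^m)\setminus Z$. Moreover, $h$ is $C^\infty$ outside $Z$ and tends to $-\infty$ at infinity.*

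**Proof.** Regard $P_z$ as a polynomial on $R^{n+m}$, independent of $t$. Then (1.3) is the hypothesis of Whitney's extension theorem in its Hölder form [13, Ch. VI, Theorem 4]. That theorem gives a bounded function $H$, of class $C^\infty$ outside $Z$, whose $k$-th derivatives are globally $\alpha$-Hölder and whose Taylor polynomial at each $z\in Z$ is $P_z$. Put $\delta(w)=\operatorname{dist}(w,Z)$. Taylor's formula at a nearest point of $Z$ gives $H\le f+C\delta^s$ on $B\times R^m$.

Let $\Delta$ be the regularized distance to $Z$ [13, Ch. VI, Theorem 2]. It is comparable to $\delta$, and outside $Z$ it is $C^\infty$ with $|\partial^\beta\Delta|\le C_\beta\delta^{1-|\beta|}$. Hence $|\partial^\beta\Delta^s|\le C_\beta\delta^{s-|\beta|}$, and $\Delta^s\in C^k$.

The $k$-th derivatives of $\Delta^s$ are $\alpha$-Hölder. Indeed, if $|w-w'|\ge\delta(w)/2$, use the last bound with $|\beta|=k$ at both points. Otherwise use it with $|\beta|=k+1$ on the segment between them. So $h=H-M\Delta^s$ has all the required properties for large $M$. □

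**Proposition 1.1.** *Let $q\ge1$ be odd, $s>q+1$, and let $K$ be an $(m,s-q)$-set. In each of the following cases there are $Z$ and $h$ as in Lemma 1.2.*

*(1) $B\supseteq K$ is a closed ball or $R^n$, and $f$ is $C^q$ near $B$, with $q$-th derivatives Lipschitz on $B$. Here $\pi(Z)=K$.*

*(2) $q=1$, $f$ is convex near a closed ball $B$, and $K$ meets the subdifferential $\partial f(x)$ for every $x\in B$. Here $\pi(Z)=B$.*

**Proof.** Let $a:\Sigma\to K$ satisfy (1.2) with $\sigma=s-q$.

(1) Put $Z=\{(a(t),t):t\in\Sigma\}$. For $z=(x,t)\in Z$ let
$$P_z(y)=\sum_{|\beta|\le q}\frac{\partial^\beta f(x)}{\beta!}(y-x)^\beta-M|y-x|^{q+1}.$$
Since $q+1$ is even, this is a polynomial, of degree $q+1\le k$. For large $M$ we have $P_z\le f$ on $B$.

The terms of degree $q+1$ do not depend on $z$, so the left side of (1.3) vanishes for $|\beta|>q$. For $|\beta|\le q$, Taylor's formula and (1.2) bound it by
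$$C|x-x'|^{q+1-|\beta|}\le C|t-t'|^{s-q}\,|x-x'|^{q-|\beta|}\le C|z-z'|^{s-|\beta|}.$$

(2) The set $Z=\{(x,t)\in B\times\Sigma: a(t)\in\partial f(x)\}$ is compact. Put $P_z(y)=f(x)+(a(t),y-x)$. The affine function $P_z-P_{z'}$ has gradient of length at most $C|t-t'|^{s-1}$. It is nonnegative at $x$ and nonpositive at $x'$, so its value at $x$ is at most $C|t-t'|^{s-1}|x-x'|$. This gives (1.3). □

**Proof of Theorem 1.2.** Assume (a). By Lemma 1.1, every closed ball in $R^n$ is an $(m,s-q)$-set.

If $f\in\Lambda^r(D)\subseteq\Lambda^{q+1}(D)$, apply Proposition 1.1(1) with $K=B$ to closed balls $B\subset D$. If $q=1$ and $f$ is subconvex, apply Proposition 1.1(2) to $f+M|x|^2$ on small balls $B$, with $K$ a large ball, and subtract $M|x|^2$.

In both cases we obtain closed balls $B_i\subset D$ whose interiors cover $D$, compact sets $\Sigma_i\subset R^m$ and functions $h_i\in\Lambda^s$, such that
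$$h_i\le f\ \text{ on } B_i\times R^m,\qquad \max_{t\in\Sigma_i}h_i(x,t)=f(x)\ \text{ for }x\in B_i. \tag{1.4}$$

After refining the cover, choose $C^\infty$ functions $\chi_i:D\to[0,1]$ with locally finite supports, $\operatorname{supp}\chi_i\subset B_i$, such that the sets $\{\chi_i=1\}$ cover $D$. Choose disjoint open sets $T_i\subset T$ diffeomorphic to $R^m$, and identify them with $R^m$. Let $\beta_i:T\to[0,1]$ be $C^\infty$, compactly supported in $T_i$, and equal to $1$ on $\Sigma_i$. Take $\varphi\in C^\infty(D)$ with $\varphi\le f$, and put
$$h(x,t)=\varphi(x)+\sum_i\chi_i(x)\beta_i(t)\big(h_i(x,t)-\varphi(x)\big). \tag{1.5}$$
The sum is locally finite, and at each point at most one term is nonzero. So $h\in\Lambda^s$ and $h\le f$. If $\chi_i(x)=1$, equality holds for some $t\in\Sigma_i$. This proves (b). Together with Theorem 1.1, it also proves (d) when $r<4$.

Clearly (d) implies (b), and (b) implies (c) by the observation after Definition 1.2. Finally, $q+1\le r<\min\{s,q+3\}$, so (c) implies (a) by Theorem 2.2 below. □

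**Corollary 1.1.** *Let $2\le j<k$ be integers. Every $f\in C^j(D)$ has the form (1.1) with $h\in C^k(D\times T)$ if and only if $m>n(k+1-2\lfloor j/2\rfloor)$.*

**Proof.** For sufficiency take $r=j$ and $s$ slightly larger than $k$. For necessity take $r=j+\frac12$ and $s=k$. □

**Example.** For $n=1$ and families of class $C^{10}$, the least number of parameters is as follows.

| class of $f$ | $C^2$ or $C^3$ | $C^4$ or $C^5$ | $C^6$ or $C^7$ | $C^8$ or $C^9$ |
|---|---|---|---|---|
| least $m$ | 10 | 8 | 6 | 4 |

**Remark 1.1.** For $s>2$ the remaining values of $r$ are trivial. If $r\ge s$, take $h=f$. If $r<2$, then $\Lambda^r$ contains functions which are not subconvex, and no number of parameters is enough.

## II.

We now prove the lower bound. Hausdorff measure is denoted by $\mathcal H^d$.

**Definition 2.1.** Let $u$ be a function on an open subset of $R^n\times R^m$. A zero $z$ of $u$ is *$q$-rigid* if there is no $C^\infty$ curve $\gamma$ with
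$$\gamma(0)=z,\qquad \pi\dot\gamma(0)\ne0,\qquad u(\gamma(\tau))=o(|\tau|^{q+1})\quad(\tau\to0).$$

**Theorem 2.1.** *Let $q\ge1$ be an integer, $s>q+1$, $F\in C^{q+1}(D)$ and $h\in\Lambda^s(W)$, where $W\subseteq D\times R^m$ is open. Let $Z$ be the set of $q$-rigid zeros of $F(x)-h(x,t)$. If $d>0$ and $m\le d(s-q)$, then $\mathcal H^d(\pi(Z))=0$.*

Note that the bound involves the smoothness of $h$, although $F-h$ is only $C^{q+1}$. The proof needs three lemmas.

Let $J_p$ be the space of polynomials of degree at most $q$ in $p$ variables. Write $j_zV\in J_p$ for the Taylor polynomial of order $q$ of $V(z+\cdot)$ at $0$, and $jV=j_0V$.

**Lemma 2.1.** *For each $p\ge0$ there is a countable family $\mathcal F_p$ of $C^\infty$ vector functions, defined on open subsets of $J_p$, with the following property. For every $C^\infty$ germ $U$ at $0\in R^p$ with $U(0)=0$ there is $\Psi\in\mathcal F_p$ such that $\Psi(jU)=0$, and every $v\in R^p$ satisfying*
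$$D\Psi(jU)\,[\,j\partial_vU\,]=0 \tag{2.1}$$
*is the initial velocity of a $C^\infty$ curve $\gamma$ with $\gamma(0)=0$ and $U(\gamma(\tau))=O(|\tau|^{q+2})$.*

**Proof.** We use induction on $p$. Include the zero mapping and the identity in $\mathcal F_p$. Let $\nu\ge1$ be the order of vanishing of $U$.

If $\nu\ge q+2$, and in particular if $p=0$, take $\Psi=0$ and $\gamma(\tau)=\tau v$.

If $\nu=q+1$, take the identity. Then (2.1) says that $\partial_vU_\nu=0$, where $U_\nu$ is the lowest homogeneous part of $U$. By Euler's identity $U_\nu(v)=0$, and again $\gamma(\tau)=\tau v$ serves.

Now let $\nu\le q$. After one of the countably many rational linear changes of variables, $\partial_1^\nu U(0)\ne0$. Write $w=(w_1,w')$. For any germ $V$ with $\partial_1^\nu V(0)\ne0$, define germs $\theta_V$ and $V^\flat$ on $R^{p-1}$ by
$$\partial_1^{\nu-1}V(\theta_V(w'),w')=\partial_1^{\nu-1}V(0),\qquad\theta_V(0)=0,\qquad V^\flat(w')=V(\theta_V(w'),w').$$
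By implicit differentiation, $jV^\flat$ is a smooth function of finitely many Taylor coefficients of $V$.

If $V$ has order $\nu$, then $jV^\flat$ depends only on $jV$. Indeed, let $j\tilde V=jV$. Then $\partial_1^{\nu-1}(V-\tilde V)=O(|w|^{q+2-\nu})$, so $\theta_V-\theta_{\tilde V}=O(|w'|^{q+2-\nu})$. Since $\nabla V=O(|w|^{\nu-1})$, we get $V^\flat-\tilde V^\flat=O(|w'|^{q+1})$.

Let $LV$ be the Taylor polynomial of $V$ of order $\nu-1$. For $P\in J_p$ with $\partial_1^\nu P(0)\ne0$ put $S(P)=j\big((P-LP)^\flat\big)$. The mapping $S$ is smooth, and by the last paragraph
$$S(jV)=j\big((V-LV)^\flat\big) \tag{2.2}$$
for every germ $V$ with $\partial_1^\nu V(0)\ne0$. Let $\Psi'\in\mathcal F_{p-1}$ correspond to $U^\flat$, and put
$$\Psi(P)=\big(LP,\ \Psi'(S(P))\big).$$
Only countably many mappings arise in this way, and we add them to $\mathcal F_p$. Clearly $\Psi(jU)=0$.

Suppose that $v=(v_1,v')$ satisfies (2.1). The first component gives $L\partial_vU=0$. In particular $\partial_v\partial_1^{\nu-1}U(0)=0$, so $v$ is tangent to the graph of $\theta_U$. Thus the curve $z(\varepsilon)=(\theta_U(\varepsilon v'),\varepsilon v')$ has initial velocity $v$. For $U_\varepsilon=U(z(\varepsilon)+\cdot)$ we have
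$$U_\varepsilon^\flat=U^\flat(\varepsilon v'+\cdot),\qquad LU_\varepsilon=O(\varepsilon^2),$$
the latter because $LU=L\partial_vU=0$. By (2.2),
$$S(jU_\varepsilon)=j_{\varepsilon v'}U^\flat+O(\varepsilon^2).$$
Differentiation at $\varepsilon=0$ gives $DS(jU)[j\partial_vU]=j\partial_{v'}U^\flat$.

So the second component of (2.1) is condition (2.1) for $\Psi'$, $U^\flat$ and $v'$. If $\tilde\gamma$ is the curve given by the induction hypothesis, then $\gamma=(\theta_U\circ\tilde\gamma,\tilde\gamma)$ is the required curve. □

**Lemma 2.2.** *Let $\sigma>0$, and let $G\in\Lambda^\sigma(\Omega)$ be a vector function on an open set $\Omega\subseteq R^N\times R^m$. The zero set of $G$ is a countable union of sets $Y$ with the following property. Any two points $(y,t),(y',t')\in Y$, at distance $\delta$, are joined in $\Omega$ by a $C^1$ path $\Gamma(\lambda)=(y+\lambda(y'-y),\,t(\lambda))$, $0\le\lambda\le1$, with*
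$$|\dot\Gamma|\le C_Y\delta,\qquad |G\circ\Gamma|\le C_Y\big(|y'-y|+\delta^\sigma\big). \tag{2.3}$$

**Proof.** The paths have length at most $C_Y\delta$. So, after cutting such a set $Y$ into countably many small pieces, we may always suppose that its paths lie in one compact subset of $\Omega$.

We use induction on $m+\lceil\sigma\rceil$. If $\sigma\le1$ or $m=0$, take straight segments in closed balls contained in $\Omega$. Let $\sigma>1$ and $m\ge1$.

Near a zero at which $G_t\ne0$, one of the equations can be solved for one coordinate of $t$, say $t_m=\theta(y,\tilde t)$ with $\theta\in\Lambda^\sigma$. Apply the induction hypothesis to $G(y,\tilde t,\theta(y,\tilde t))$ and lift the paths to the graph of $\theta$. This preserves (2.3). Countably many such neighborhoods cover these zeros.

For the remaining zeros, apply the induction hypothesis to $G_t\in\Lambda^{\sigma-1}$, and intersect the resulting sets with $\{G=0\}$. Along the paths,
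$$\Big|\frac{d}{d\lambda}G(\Gamma)\Big|\le C|y'-y|+C\delta\big(|y'-y|+\delta^{\sigma-1}\big).$$
Since $G(\Gamma(0))=0$, integration gives (2.3). □

**Lemma 2.3.** *Let $\sigma>1$, let $E\in\Lambda^\sigma$ be a vector function on an open subset of $R^N\times R^m$, and let $b:D\to R^N$ be $C^1$. Put $e(x,t)=E(b(x),t)$ where this is defined, and*
$$A=\{z:\ e(z)=0,\ \ \ker De(z)\subseteq\{0\}\times R^m\}.$$
*If $d>0$ and $m\le d\sigma$, then $\mathcal H^d(\pi(A))=0$.*

**Proof.** We use induction on $m$. If $m=0$, the points of $A$ are isolated, so $A$ is countable. Let $m\ge1$.

Near a point of $A$ with $E_t(b(x),t)\ne0$, solve one of the equations $E=0$ as $t_m=\theta(y,\tilde t)$. Put $\tilde E(y,\tilde t)=E(y,\tilde t,\theta(y,\tilde t))$. The corresponding function is $\tilde e=e\circ\iota$, where $\iota(x,\tilde t)=(x,\tilde t,\theta(b(x),\tilde t))$. Since $\iota$ preserves $x$, the nearby points of $A$ come from points which satisfy the same conditions for $\tilde e$. The induction hypothesis applies to them.

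It remains to treat the points with $E_t(b(x),t)=0$. Apply Lemma 2.2 to $G=E_t\in\Lambda^{\sigma-1}$. Fix one of the sets $Y$, and put $A_Y=\{(x,t)\in A:(b(x),t)\in Y\}$.

Let $(x,t)$ and $(x',t')$ be points of $A_Y$ close to $z_0\in A_Y$, and put $y=b(x)$, $y'=b(x')$. The function $E$ vanishes at both ends of the path $\Gamma$, so
$$\Big|\int_0^1E_y(\Gamma)\,(y'-y)\,d\lambda\Big|\le C\big(\delta|y'-y|+\delta^\sigma\big).$$
Since $b$ is $C^1$, the integral equals $e_x(z_0)(x'-x)+o(|x'-x|)$ as both points tend to $z_0$. Also $|y'-y|\le C|x'-x|$ and $\delta\le C|x'-x|+|t'-t|$. The mapping $e_x(z_0)$ is injective, because $z_0\in A$. As $\sigma>1$, we obtain
$$|x'-x|\le C|t'-t|^\sigma \tag{2.4}$$
in a neighborhood of $z_0$. Hence $A_Y$ is covered by countably many graphs $x=\xi(t)$, $t\in\Sigma$, satisfying (2.4). Extending $\xi$ by continuity, we may take $\Sigma$ compact.

We show that $\mathcal H^d(\xi(\Sigma))=0$. Fix an integer $M\ge2$, and write $|\cdot|$ for Lebesgue measure. Consider the maximal cubes among the dyadic cubes $Q$, of side $\ell_Q\le1$, with $|Q\setminus\Sigma|<M^{-m}|Q|$. They are disjoint, their total volume is at most $2|\Sigma|$, and by the density theorem they cover almost all of $\Sigma$.

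Each of the $M^m$ equal subcubes of such a cube $Q$ meets $\Sigma$. So any two points of $\Sigma\cap Q$ are joined by a chain in $\Sigma$ with at most $M$ steps, each of length at most $2\sqrt m\,\ell_Q/M$. By (2.4), $\operatorname{diam}\xi(\Sigma\cap Q)\le CM^{1-\sigma}\ell_Q^\sigma$. Since $d\sigma\ge m$,
$$\sum_Q\big(\operatorname{diam}\xi(\Sigma\cap Q)\big)^d\le CM^{d(1-\sigma)}|\Sigma|.$$
The rest of $\Sigma$ is covered by cubes of arbitrarily small total volume, and by (2.4) the corresponding sum for these cubes is arbitrarily small. Let $M\to\infty$. □

**Proof of Theorem 2.1.** Put $u=F-h$. For $\Psi\in\mathcal F_{n+m}$ let $e_\Psi(z)=\Psi(j_zu)$. This function has the form required in Lemma 2.3, with $\sigma=s-q>1$ and
$$b(x)=(x,j_xF),\qquad E\big((x,P),t\big)=\Psi\big(P-j_{(x,t)}h\big).$$
Let $A_\Psi$ be the corresponding set. Then $\mathcal H^d(\pi(A_\Psi))=0$.

Let $z\in Z$. Let $U$ be the Taylor polynomial of order $q+1$ of $u(z+\cdot)$, and take $\Psi$ from Lemma 2.1. Then $e_\Psi(z)=0$, and $De_\Psi(z)v$ is the left side of (2.1). If it vanishes, there is a curve $\gamma$ with $\gamma(0)=0$, $\dot\gamma(0)=v$ and $u(z+\gamma(\tau))=o(|\tau|^{q+1})$. Rigidity gives $\pi v=0$. So $z\in A_\Psi$, and there are only countably many $\Psi$. □

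We now construct a function for which almost all contacts from below are rigid.

**Theorem 2.2.** *Let $q\ge1$ be odd, $s>q+1$ and $\rho=\min\{s,q+3\}$. There is a convex function $f$ on $R^n$, belonging to $\Lambda^r$ for all $r<\rho$, such that for $m\le n(s-q)$ the contact set of every $(s,m)$-minorant of $f$ has Lebesgue measure zero.*

**Proof.** Let $\psi\in C^\infty(R^n)$ be periodic with respect to $4\mathbb Z^n$, with $\psi(y)=-|y|^{q+3}$ for $|y|\le1$. Put $a_i=\lambda_i^{-\rho}\log\lambda_i$. Since $q+1<\rho\le q+3$, the numbers $\lambda_i\ge2^i$ can be chosen to increase so fast that
$$\sum_{l<i}a_l\lambda_l^{q+3}=o(a_i\lambda_i^{q+3}),\qquad\sum_{l>i}a_l\lambda_l^{q+1}=o(a_i). \tag{2.5}$$
Define
$$f(x)=\sum_ia_i\,\psi(\lambda_ix).$$
We have $\sum a_i\lambda_i^r<\infty$ for $r<\rho$. So $f\in\Lambda^r$ for these $r$, the series converges in $C^{q+1}$, and the second derivatives of $f$ are bounded. The assertion on contact sets is unchanged when a $C^\infty$ function is added to $f$. It therefore suffices to prove it for this $f$, and then add $M|x|^2$ to obtain convexity.

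For a $C^{q+1}$ function $g$ of one variable put
$$R_\tau g=g(\tau)+g(-\tau)-2\sum_{l=0}^{(q+1)/2}\frac{g^{(2l)}(0)}{(2l)!}\,\tau^{2l}.$$
Odd powers cancel in this expression, so $R_\tau g=O(\tau^\rho)$ for $g\in\Lambda^\rho$.

Let $X$ be the set of $x$ with $\liminf_i\operatorname{dist}(\lambda_ix,4\mathbb Z^n)=0$. Its complement has measure zero. Indeed, fix $0<\varepsilon<1$ and $i_0$, and consider the set where these distances are at least $\varepsilon$ for all $i\ge i_0$. It has no density points, since for $i\ge i_0$ every ball of radius $C/\lambda_i$ contains an open ball of radius $\varepsilon/\lambda_i$ disjoint from it.

We claim that for $x\in X$ and every $C^\infty$ curve $c$ with $c(0)=x$ and $v=\dot c(0)\ne0$,
$$\liminf_{\tau\to0^+}\tau^{-\rho}R_\tau(f\circ c)=-\infty. \tag{2.6}$$
Rescaling $\tau$, we may assume $|v|=1$. Let $i$ run through a subsequence on which $\lambda_ix\to0$ modulo $4\mathbb Z^n$. Put $\tau_i=1/\lambda_i$ and $g_l(\tau)=\psi(\lambda_lc(\tau))$.

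The functions $\theta\mapsto g_i(\tau_i\theta)$ converge in $C^{q+1}[-1,1]$ to $\psi(\theta v)=-\theta^{q+3}$. Hence $R_{\tau_i}g_i\to-2$. For $l<i$, Taylor's formula gives $|R_{\tau_i}g_l|\le C(\lambda_l/\lambda_i)^{q+3}$. For $l>i$ we have $|R_{\tau_i}g_l|\le C\lambda_l^{q+1}$. By (2.5),
$$\tau_i^{-\rho}R_{\tau_i}(f\circ c)=(-2+o(1))\log\lambda_i,$$
which proves (2.6).

Now let $h$ be an $(s,m)$-minorant, so that $u=f-h\ge0$. Let $(x,t)$ be a zero of $u$ which is not $q$-rigid. Take $\gamma$ as in Definition 2.1 and put $c=\pi\gamma$. The derivatives of $u\circ\gamma$ up to order $q+1$ vanish at $0$, so $R_\tau(u\circ\gamma)\ge0$. Since $h\circ\gamma\in\Lambda^\rho$,
$$R_\tau(f\circ c)\ge R_\tau(h\circ\gamma)\ge-C\tau^\rho.$$
By (2.6), $x\notin X$. Thus all zeros of $u$ over $X$ are $q$-rigid, and Theorem 2.1 with $d=n$ finishes the proof. □

This completes the proof of Theorem 1.2. Its bound is also the typical one.

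**Corollary 2.1.** *Let $2\le j<k$ be integers, and let $\dim T\le n(k+1-2\lfloor j/2\rfloor)$. The functions which are $k$-representable over $T$ on some nonempty open subset of $D$ form a set of first category in the Fréchet space $C^j(D)$.*

**Proof.** Fix a closed ball $B\subset D$ and an integer $M$. Consider the functions which satisfy (1.1) on $B$ with some $h$ of norm at most $M$ in $\Lambda^k(B\times T)$. By the Arzelà–Ascoli theorem they form a closed set.

Let $f$ be given by Theorem 2.2 with $s=k$ and $q=2\lfloor j/2\rfloor-1$. The closed set contains none of the functions $g+\varepsilon f$ with $g\in C^\infty(D)$ and $\varepsilon>0$, and these are dense in $C^j(D)$. Countably many pairs $B,M$ suffice. □

## III.

We give two applications. The first concerns squared distance functions, which are a basic example in [12].

**Theorem 3.1.** *Let $s>2$, $0<\kappa<1/2$ and $K=E_\kappa^n$. The convex function $f(x)=|x|^2-\operatorname{dist}^2(x,K)$ on $R^n$ is $s$-representable over $T$ if and only if $m>d_\kappa(s-1)$.*

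**Proof.** We have $f(x)=\max_{a\in K}\{2(a,x)-|a|^2\}$, so $2K$ meets every $\partial f(x)$. If $m>d_\kappa(s-1)$, Lemma 1.1 and Proposition 1.1(2) give (1.4), and (1.5) gives the representation.

Conversely, let $h$ be an $(s,m)$-minorant of $f$, and put $u=|x|^2-h$. Then $u\ge\operatorname{dist}^2(x,K)$. Every contact $(x,t)$ with $x\in K$ is a zero of $u$, and we claim that it is $1$-rigid.

Otherwise $\operatorname{dist}(x+\tau v,K)=o(|\tau|)$ for some $v\ne0$. Then $\operatorname{dist}(x_l+\tau,E_\kappa)=o(|\tau|)$ for some coordinate $x_l$. But $x_l$ lies in an interval of length $\kappa^i$ from the $i$-th stage of the construction of $E_\kappa$, and the midpoint of that interval is at distance $(\frac12-\kappa)\kappa^i$ from $E_\kappa$. This proves the claim.

If $m\le d_\kappa(s-1)$, Theorem 2.1 shows that the contact set of $h$ meets $K$ in a set of $\mathcal H^{d_\kappa}$-measure zero. However, $\mathcal H^{d_\kappa}(K)>0$, since $K$ is self-similar with disjoint pieces and similarity dimension $d_\kappa$ ([6]). So finitely many contact sets cannot cover $K$. □

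**Corollary 3.1.** *Let $s>2$. For a convex function $f$ on $R^n$, let $m_s(f)$ be the least $m\ge1$ such that $f$ is $s$-representable over some $T$ of dimension $m$. The values of $m_s$ are exactly the integers $1,2,\dots,\lfloor n(s-1)\rfloor+1$.*

**Proof.** By Theorems 1.2 and 2.2, the last number is the largest value. The others are given by Theorem 3.1, since $d_\kappa$ runs through $(0,n)$. □

Thus each additional parameter gives new functions, until all subconvex functions are reached.

**Definition 3.1.** A *$\Lambda^r$-body* in $R^n$ is a nonempty compact set $\{F\ge0\}$, where $F\in\Lambda^r(R^n)$ and $0$ is a regular value of $F$. It need not be connected. The *shadow* of a set in $R^n\times R^m$ is its image under $\pi$.

**Theorem 3.2.** *Let $n\ge2$, $2\le r<s$ and $q=2\lfloor r/2\rfloor-1$. Every $\Lambda^r$-body in $R^n$ is the shadow of a $\Lambda^s$-body in $R^{n+m}$ if and only if $m>(n-1)(s-q)$. If this inequality fails, there is a convex counterexample.*

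**Proof.** Suppose that the inequality holds, and let $A=\{F\ge0\}$. We may take $F$ constant outside a compact set. The boundary $\partial A$ is a finite union of Lipschitz images of $[0,1]^{n-1}$, hence an $(m,s-q)$-set. Proposition 1.1(1), applied to $F$ with $B=R^n$, gives $Z$ and $h$ with $\pi(Z)=\partial A$.

Let $\chi\in C^\infty(R^n)$ be positive on the interior of $A$ and zero elsewhere. For $\lambda>0$ put $H=h+\lambda\chi(x)$. The set $\hat A=\{H\ge0\}$ is compact.

Over the complement of the interior of $A$ we have $H<0$, except on $Z$, where $H=0$ and $\nabla H=(\nabla F,0)\ne0$. Over the interior of $A$ the function $h/\chi$ is $C^\infty$, and $H=\chi\,(h/\chi+\lambda)$. By Sard's theorem, $0$ is a regular value of $H$ for almost every $\lambda$. For such $\lambda$ the set $\hat A$ is a $\Lambda^s$-body, and $\pi(\hat A)\subseteq A$.

Let $x\in A$ be at a small distance $\delta$ from $\partial A$. Let $x_0\in\partial A$ be a nearest point, and let $(x_0,t)\in Z$. The vector $x-x_0$ is a nonnegative multiple of $\nabla F(x_0)$, so
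$$h(x,t)\ge\delta|\nabla F(x_0)|-C\delta^2\ge0$$
for $\delta\le\delta_0$, with $\delta_0>0$ independent of $x$. On the rest of $A$ the function $\chi$ has a positive lower bound, so $H(x,0)>0$ there for large $\lambda$. Hence $\pi(\hat A)=A$ for a suitable $\lambda$.

Now let $m\le(n-1)(s-q)$. Take $f$ from Theorem 2.2 in the variables $x'\in R^{n-1}$. By a $C^2$-small perturbation of the unit ball, construct a convex $\Lambda^r$-body $A$ whose upper boundary over a neighborhood of $x'=0$ is the graph of
$$\varphi(x')=\sqrt{1-|x'|^2}+\varepsilon f(x'),\qquad\varepsilon>0.$$

Suppose that $A$ is the shadow of a $\Lambda^s$-body $\hat A$. For each $x'$ near $0$ there is a point $w=(x',\varphi(x'),t)\in\hat A$. Near $w$ the set $\hat A$ lies in $\{x_n\le\varphi(x')\}$. So $w\in\partial\hat A$, and the normal at $w$ is proportional to $(-\nabla\varphi,1,0)$.

Near $w$, therefore, $\partial\hat A$ is a graph $x_n=h(x',t)$, where $h$ is an $(s,m)$-minorant of $\varphi$. The contact sets of countably many such minorants cover a neighborhood of $0$. This contradicts Theorem 2.2. □
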